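\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Curvature Threshold for Global Exponential Convergence in Distributed Equality-Constrained Optimization under a Manifold PL Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Wang, Su and Shi realize a feedback-linearized gradient flow on a network by singular perturbation. They suggest that its global exponential convergence may extend from affine constraints to constraints with Lipschitz, uniformly full-rank Jacobians. We determine how much nonlinearity can be allowed. We assume bounded objective Hessians, a bounded and uniformly full-rank constraint Jacobian, and quadratic growth and a Polyak--{\L}ojasiewicz (PL) inequality on the whole feasible manifold. Let a nonincreasing function $\kappa(r)$ bound the second derivative of the constraints at distance $r$ from the optimizer. If $r\kappa(r)$ is bounded, the realization is globally exponentially stable for large fixed gains, and a suitably tuned Euler discretization converges at a uniform linear rate from every feasible start with zero multipliers. If $r\kappa(r)$ is unbounded, one planar problem rules out global exponential stability for all gains and all output feedbacks of linear growth. Changing the algorithm does not remove the obstruction. For every $\theta<1$, with regularity constants depending only on $\theta$ and in sufficiently high dimension, every randomized protocol with messages of bounded length needs at least $cD(R\kappa(R))^{\theta}$ rounds to reduce the distance to the optimizer from $R$ to a small fixed fraction of $R$, where $D$ is the network diameter. This holds even with unlimited local computation. For Lipschitz Jacobians the bound is $cDR^\theta$, and $O(DR)$ rounds suffice, whereas the ideal flow needs a time independent of $R$.
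\end{abstract}

\textbf{Keywords:} distributed optimization, nonlinear equality constraints, global exponential stability, communication lower bounds.

\section{Introduction}

In many networked problems the agents must agree on a decision that satisfies equality constraints known only to their owners. Primal--dual dynamics suit this setting, because each agent can update the multiplier of its own constraint. For strongly convex objectives and full-rank affine constraints, such dynamics are globally exponentially stable \citep{qu}. For nonlinear convex inequality constraints, \citet{tang} prove semi-global exponential stability and show by an example that it need not be global.

For nonlinear equality constraints, the multiplier can be designed as a feedback that regulates the constraint violation \citep{cerone}. \citet{ren} bring this idea to networks. Their ideal feedback-linearization (FL) dynamics follows the projected gradient flow on the feasible manifold. Their singular-perturbation (SP) realization approximates it through exchanges between neighbors, and its Euler discretization is the algorithm FS-NDE. They prove local exponential convergence. Under a PL inequality on the manifold, they state a global result for affine constraints. They then suggest, in their Section~5.2, that the argument may also cover nonlinear constraints whose Jacobians are globally Lipschitz and uniformly of full rank. This raises two questions. For which nonlinear constraints does the global rate survive? Where it does not, could another distributed algorithm recover it?

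Known lower bounds do not answer the second question. The bounds of \citet{scaman} for consensus optimization, of \citet{yarmoshik} for affine constraints, and of \citet{bai} for PL objectives, the last building on \citet{yue}, concern methods that satisfy a span condition. With condition numbers fixed, all of them are compatible with a global linear rate. Closer in spirit are two centralized results: the bounds of \citet{yudin} for the global phase of Gauss--Newton-type methods, and those of \citet{kornowski} for stationary points of Lipschitz functions. These count oracle calls, so they do not restrict agents who know their own constraints completely.

In this paper we answer both questions in terms of a bound $\kappa(r)$ on the second derivative of the constraints at distance $r$ from the optimizer. Under the global smoothness, rank and manifold growth assumptions of Section~\ref{sec:problem}, we prove the following.
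\begin{itemize}
\item If $r\kappa(r)$ is bounded, the SP realization with linear output feedback is globally exponentially stable for all sufficiently large gains. FS-NDE, with parameters independent of the initial distance, converges linearly from every feasible start with zero multipliers.
\item If $r\kappa(r)$ is unbounded, there is a problem with two variables and one constraint on which no gains and no output feedback of linear growth give global exponential stability. Taking $\kappa\equiv1$ disproves the suggested extension.
\item The same threshold governs arbitrary protocols, when the guarantee must be uniform in the dimension. For every $\theta<1$ and regularity constants depending only on $\theta$, a fixed contraction from distance $R$ requires at least $cD(R\kappa(R))^\theta$ rounds. Only the length of the messages is limited, and the dimension of the hard problems is logarithmic in that length.
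\end{itemize}

The lower bound draws on three existing ideas. Robust zero-chains are due to \citet{carmon}; we construct one whose gradient norm is bounded above and below independently of its length. Pointer chasing is analyzed by \citet{nisan}, and our input distribution is related to the correlated source of \citet{bafna}. Embedding a hidden path in a continuous problem goes back to \citet{hirsch}, and was used for communication bounds by \citet{babichenko}. We prove the versions that we need.

Section~\ref{sec:problem} fixes the problem class and the communication model. Section~\ref{sec:sp} treats the SP realization, and Section~\ref{sec:lower} treats arbitrary protocols. Section~\ref{sec:discussion} combines the results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendices.

\textbf{Notation.} Norms are Euclidean, or the induced norms of linear and bilinear maps. We write $\col$ for vertical stacking, $\mathrm D^2h$ for the second derivative of a map $h$, and $\Pi_{\mathcal T}$ for orthogonal projection onto $\mathcal T$. Smooth means $C^\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the dimension.

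\section{Problem Formulation}\label{sec:problem}

Agent $i\in\{1,\dots,N\}$ holds $C^2$ maps $f_i:\R^d\to\R$ and $h_i:\R^d\to\R^{r_i}$, where $r_i=0$ is allowed. As in \citet{ren}, the agents solve
\begin{equation}\tag{$\mathcal P_{\rm d}$}
\min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_N,\qquad h_i(x_i)=0\ \text{ for all } i.
\end{equation}
Put $F=\sum_if_i$, $h=\col(h_1,\dots,h_N)$ and $\Omega=\{s\in\R^d:h(s)=0\}$, and let $J_i$ be the Jacobian of $h_i$. Fix $\Lambda\ge1$ and a nonincreasing function $\kappa:[0,\infty)\to(0,1]$.

\begin{assumption}\label{a:graph}
The communication graph is undirected and connected, with $N\ge2$ vertices and diameter $D$.
\end{assumption}

\begin{assumption}\label{a:pl}
There is $s^*\in\Omega$ such that, for all $s\in\Omega$,
\[
\frac1{2\Lambda}\|s-s^*\|^2\le F(s)-F(s^*)\le\frac\Lambda2\|\Pi_{T_s\Omega}\nabla F(s)\|^2 .
\]
\end{assumption}

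\begin{assumption}\label{a:reg}
For every $i$, $\|\nabla^2f_i\|\le\Lambda/N$ on $\R^d$ and $\|\nabla f_i(s^*)\|\le\Lambda/N$. For all $x_1,\dots,x_N\in\R^d$, the matrix $\col(J_1(x_1),\dots,J_N(x_N))$ has full row rank and singular values in $[1/\Lambda,\Lambda]$.
\end{assumption}

\begin{assumption}\label{a:curv}
For all $s\in\R^d$, $\|\mathrm D^2h(s)\|\le\Lambda\kappa(\|s-s^*\|)$.
\end{assumption}

Let $\mathcal C(\Lambda,\kappa)$ be the class of problems, in all dimensions, that satisfy Assumptions~\ref{a:graph}--\ref{a:curv} on a given graph. The quantity that decides our questions is
\[
\Gamma:=\sup_{r\ge0}\,(1+r)\kappa(r).
\]

\begin{remark}
For $\kappa\equiv1$, Assumption~\ref{a:curv} says that the Jacobians are globally Lipschitz. Our counterexamples have quadratic objectives, so they satisfy Assumptions~3 and 6--8 of \citet{ren} globally. On $\Omega$, their ideal FL dynamics is $\dot s=-\frac1N\Pi_{T_s\Omega}\nabla F(s)$. If $\|s(0)-s^*\|\le R$ with $R\ge1$, Assumptions~\ref{a:pl} and \ref{a:reg} give $\|s(t)-s^*\|\le2\Lambda Re^{-t/(\Lambda N)}$, whatever $\kappa$ is.
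\end{remark}

Let $L$ be the Kronecker product of the graph Laplacian with $I_d$. For $x=\col(x_1,\dots,x_N)$ put $f(x)=\sum_if_i(x_i)$ and $h^{\rm d}(x)=\col(h_i(x_i))_i$, and let $\tilde J$ be the Jacobian of $h^{\rm d}$. The SP realization is
\begin{equation}\label{eq:sp}
\begin{aligned}
\dot x&=-\nabla f(x)-K_{pc}Lx-z_c-\tilde J(x)^\top\big(K_{ph}h^{\rm d}(x)+z_h\big),\\
\dot z_c&=-K_{pc}G_g(Lx),\qquad \dot z_h=-K_{ph}G_h(h^{\rm d}(x)),
\end{aligned}
\end{equation}
with $z_c\in\operatorname{Im}L$ and a $C^1$ output feedback $G=(G_g,G_h)$, where $G_g$ preserves $\operatorname{Im}L$. It has an equilibrium $(x^*,z^*)$ with $x^*=\mathbf 1\otimes s^*$. The \emph{standard tuning} is $K_{pc}=K_{ph}=1/\tau$ and $G(y)=-ky$. FS-NDE is the explicit Euler scheme for \eqref{eq:sp} with step $T$.

A \emph{$B$-bit protocol} runs in synchronous rounds. In each round, every agent sends $B$ bits to each neighbor. These bits are an arbitrary function of the agent's entire data $(f_i,h_i)$, the messages it has received, the graph, a common starting point $s_0\in\Omega$, and shared randomness. The protocol \emph{reaches accuracy $\delta$} on a problem if, with probability at least $2/3$, all agents output points within distance $\delta$ of $s^*$. Local computation is free, so exact projections and global solutions of local subproblems are allowed.

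\section{The Singular-Perturbation Realization}\label{sec:sp}

\subsection{Global Convergence under Fast Curvature Decay}

Here constants depend only on $\Lambda$, $\Gamma$ and the graph. Factor $L=L_0^\top L_0$ with $L_0$ of full row rank. Let $\psi(x)=\col(L_0x,h^{\rm d}(x))$, with Jacobian $A(x)$.

If $w=L_0^\top\zeta+\tilde J^\top\mu$, then summing the $N$ blocks of $w$ gives $\|\mu\|\le\Lambda\sqrt N\|w\|$, and hence $\|\zeta\|\le C\|w\|$. Thus the singular values of $A(x)$ lie in a fixed interval $[\sigma,1/\sigma]$. Along $\dot x=-A^\dagger\psi$ the residual $\psi$ decays like $e^{-t}$. Following this flow to its limit gives, for every $x$, a feasible point
\begin{equation}\label{eq:proj}
\bar x=\mathbf 1\otimes\bar s,\qquad \bar s\in\Omega,\qquad\|x-\bar x\|\le\|\psi(x)\|/\sigma .
\end{equation}

At distance $r$ from the optimizer the multipliers can have size $r$, so the Hessian of the Lagrangian can have size $r\kappa(r)$. When this stays bounded, the manifold PL inequality extends to an error bound on the whole space.

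\begin{lemma}\label{lem:eb}
Consider a problem in $\mathcal C(\Lambda,\kappa)$ with $\Gamma<\infty$. For all $x$ and $\lambda$,
\[
\|x-x^*\|\le C\big(\|\nabla f(x)+A(x)^\top\lambda\|+\|\psi(x)\|\big).
\]
\end{lemma}

\begin{proof}
Put $g=\nabla f(x)+A(x)^\top\lambda$ and $r=\|\bar s-s^*\|$. By \eqref{eq:proj} it suffices to bound $r$, and we may assume $\|x-\bar x\|\le r/2$. Each segment $[x_i,\bar s]$ then stays at distance at least $r/2$ from $s^*$. Hence $\|A(x)-A(\bar x)\|\le C\|x-\bar x\|/(1+r)$. Also $\|\lambda\|\le(\|g\|+\|\nabla f(x)\|)/\sigma\le C(\|g\|+1+r)$. Therefore
\[
\|\nabla f(\bar x)+A(\bar x)^\top\lambda\|\le C(\|g\|+\|x-\bar x\|).
\]
Summing the blocks of the vector on the left and projecting onto $T_{\bar s}\Omega$ yields $\Pi_{T_{\bar s}\Omega}\nabla F(\bar s)$. Its norm is at least $r/\Lambda$ by Assumption~\ref{a:pl}.
\end{proof}

\begin{theorem}\label{thm:pos}
Suppose $\Gamma<\infty$, and use the standard tuning on a problem in $\mathcal C(\Lambda,\kappa)$.
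\begin{enumerate}
\item[(i)] For every $k>0$ there are $\tau^*,\alpha>0$ such that, for every $\tau\in(0,\tau^*)$, all solutions of \eqref{eq:sp} satisfy
\begin{equation}\label{eq:ges}
\|x(t)-x^*\|+\|z(t)-z^*\|\le C_\tau e^{-\alpha t}\big(\|x(0)-x^*\|+\|z(0)-z^*\|\big).
\end{equation}
\item[(ii)] There are $k,\tau,T,\alpha,C>0$ such that FS-NDE, started at $x^0=\mathbf 1\otimes s_0$ and $z^0=0$ with any $s_0\in\Omega$, satisfies
\[
\|x^j-x^*\|\le Ce^{-\alpha j}(1+\|s_0-s^*\|),\qquad j\ge0 .
\]
\end{enumerate}
The constants depend only on $\Lambda$, $\Gamma$ and the graph, except that those in (i) also depend on $k$, and $C_\tau$ on $\tau$.
\end{theorem}

\subsection{Failure under Any Slower Decay}\label{sec:fail}

Suppose $\Gamma=\infty$. Choose radii $R_j$ with $R_{j+1}\ge4R_j$, $R_j\kappa(R_j)\ge16$ and $R_j\kappa(R_j)\to\infty$. Put $\ell_j=1/\kappa(R_j)$. Fix smooth functions $b_1$ and $b_2$, supported in $[-1,1]$ and $[1,3]$ respectively, with
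\[
b_1(0)>0,\quad b_1'(0)=1,\quad b_1''(0)<0,\qquad b_2(2)=1,\quad b_2'(2)=0,\quad b_2''(2)<0 .
\]
Replacing $b_1(p)$ by $\epsilon b_1(p/\epsilon)$, we can arrange $\sup|b_1|\sup|b_2'|\le1/2$. For $s=(p,y)\in\R^2$ define
\begin{equation}\label{eq:planar}
f_i(s)=\frac{(p+y)^2}{2N},\qquad h_1(s)=y+\sum_j\ell_j\,b_1\Big(\frac{p-R_j/2}{\ell_j}\Big)b_2\Big(\frac y{\ell_j}\Big).
\end{equation}
The other agents have no constraints. The feasible set is the line $y=0$, on which $F=p^2/2$. Each bump traps agent~1 until its multiplier has changed by an amount of order $R_j$, while the violation that drives the multiplier is only of order $\ell_j$.

\begin{theorem}\label{thm:neg}
Suppose $\Gamma=\infty$. Problem \eqref{eq:planar} belongs to $\mathcal C(\Lambda,\kappa)$ for an absolute constant $\Lambda$. For all $K_{pc},K_{ph}>0$ and every output feedback with $\sup_{y\neq0}\|G(y)\|/\|y\|<\infty$, system \eqref{eq:sp} satisfies no global estimate of the form \eqref{eq:ges}.
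\end{theorem}

\begin{remark}\label{rem:tube}
For $\kappa\equiv1$, the initial points used in the proof lie at distance $2\sqrt N$ from the feasible set, and $z(0)$ may be taken to be the quasi-steady value $z^{\rm q}_{\rm d}(x(0))$ of \citet{ren}. The hypotheses of their Theorem~3 hold for \eqref{eq:planar} with every tube radius, but its uniform estimate fails once that radius exceeds $2\sqrt N$. That statement therefore needs a further restriction. Their local theorems are not affected.
\end{remark}

\section{Arbitrary Distributed Protocols}\label{sec:lower}

We now show that slow curvature decay obstructs every protocol. We construct a long chain with bounded derivatives, hide its coordinate directions in two tables, and encode the tables as two private constraints.

\subsection{A Zero-Chain with Two-Sided Gradient Bounds}

For $\rho\ge4$ and $H\ge1$, call a smooth function $\Phi:\R^n\to\R$ an \emph{$(n,\rho,H)$-chain} if
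\begin{enumerate}
\item[(C1)] $\Phi(0)=0$, and $\Phi(\xi)=\xi_n$ whenever $|\xi_n|\ge\rho$;
\item[(C2)] $|\Phi(\xi)|\le\rho$ and $|\ip\xi{\nabla\Phi(\xi)}|\le H\rho$ whenever $|\xi_n|\le\rho$;
\item[(C3)] $1/H\le\|\nabla\Phi\|^2\le H$ everywhere;
\item[(C4)] $\partial_i\Phi(\xi)=0$ whenever $i\ge2$ and $|\xi_{i-1}|,|\xi_i|\le4$.
\end{enumerate}
The usual chain is a sum of $n$ links. Its gradient can have size $\sqrt n$, which would violate Assumption~\ref{a:reg}. We compose the links along a tree instead.

\begin{lemma}\label{lem:chain}
For every $\theta\in(0,1)$ there are $H,c>0$ such that, for every $Q\ge4$, some $(n,\rho,H)$-chain satisfies $cQ^\theta\le n\le\rho\le Q$ and $\|\nabla^2\Phi\|\le H$.
\end{lemma}

\subsection{A Path Hidden in Two Tables}

A \emph{cell} is a pair $\nu=(i,j)\in\{1,\dots,n\}\times\Z_M$, and $i$ is its \emph{layer}. A \emph{table} assigns to each cell an element of $\mathbb G=\Z_{M^2}\times\Z_M$. Let $j_1=0$, let $j_2,\dots,j_{n+1}$ be independent and uniform in $\Z_M$, and put $\nu_i=(i,j_i)$. Alice receives a uniform table $X$, independent of this path. Bob receives the table $Y$ with
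\[
Y_{\nu_i}=X_{\nu_i}-(0,j_{i+1}),\qquad i=1,\dots,n,
\]
and with independent uniform entries elsewhere. Call $(X,Y)$ \emph{clean} if $X_\nu-Y_\nu\in\{0\}\times\Z_M$ only for $\nu=\nu_1,\dots,\nu_n$. This fails with probability at most $n/M$.

\begin{lemma}\label{lem:path}
Suppose that Alice and Bob deterministically exchange at most $n-2$ alternating messages of prescribed lengths, with $S$ bits in total. Then any function of the transcript equals $j_n$ with probability at most $n\big(1/M+\sqrt{(3S+2\ln M)/M}\big)$.
\end{lemma}

\subsection{Encoding the Tables as Constraints}

If one agent imposes $y=a(u)$, the constraint of another agent can depend on $a(u)$ through $y$. The next lemma uses this to recover the path on the feasible set, although neither agent knows it.

For $W\ge n$, let $P(u)=W\varpi(\|u\|/W)\,u/\|u\|$. Here $\varpi\le2$ is a fixed smooth, concave, nondecreasing and eventually constant function that equals the identity on $[0,1]$. Thus $P(u)=u$ for $\|u\|\le W$, $\|P\|\le2W$, and the first two derivatives of $P$ are bounded by an absolute constant.

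\begin{lemma}\label{lem:code}
Let $W\ge n\ge2$. There are $q\le CW^4\log(nM)$, unit vectors $e_\nu\in\R^q$ indexed by the cells, and smooth maps $a_X:\R^q\to\R^q$ and $\hat\xi_Y:\R^{2q}\to\R^n$, depending only on $X$ and only on $Y$ respectively, with the following properties. Here $C$ is absolute.
\begin{enumerate}
\item[(a)] $|\ip{e_\nu}{e_{\nu'}}|\le1/(300W^2)$ for $\nu\ne\nu'$.
\item[(b)] The first and second derivatives of $a_X$ and $\hat\xi_Y$ are bounded by $C$. Moreover $a_X(0)=0$, $\|a_X\|\le3W$, and each component of $\hat\xi_Y$ is bounded by $CW$.
\item[(c)] If $(X,Y)$ is clean and $E=[e_{\nu_1},\dots,e_{\nu_n}]$, then every $(n,\rho,H)$-chain satisfies
\[
\Phi\big(\hat\xi_Y(u,a_X(u))\big)=\Phi\big(E^\top P(u)\big)\qquad\text{for all }u\in\R^q .
\]
\end{enumerate}
\end{lemma}

These three lemmas yield problems whose optimizer reveals $j_n$.

\begin{theorem}\label{thm:lower}
For every $\theta\in(0,1)$ there are $\Lambda,\varepsilon,c,C>0$, depending only on $\theta$, such that the following holds. Take any graph satisfying Assumption~\ref{a:graph}, any profile $\kappa$, any $B\ge1$, and any $R$ with $Q:=R\kappa(R)\ge C$. Then there is a finite family of problems in $\mathcal C(\Lambda,\kappa)$, in dimension $d\le CQ^4\log(NBQ)$, with these properties.
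\begin{enumerate}
\item[(i)] All $f_i$ equal one fixed convex quadratic, $\nabla f_i(s^*)=0$, and only two agents have constraints.
\item[(ii)] The problems share a feasible point $s_0$ with $\|s_0-s^*\|\le R$.
\item[(iii)] Every $B$-bit protocol that reaches accuracy $\varepsilon R$ on each of them uses at least $cDQ^\theta$ rounds.
\end{enumerate}
\end{theorem}

\begin{remark}
The optimal multipliers of these problems are zero and $\Lambda$ is fixed, so the delay is not caused by poor conditioning at the solution. The bound also holds for coupled constraints $\sum_ih^{\rm c}_i(x_i)=0$: pad each $h_i$ with zeros, so that the sum is the stacked map.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{The Threshold}

Theorems~\ref{thm:pos}--\ref{thm:lower} show that the SP realization tolerates exactly the same curvature profiles as the best protocol.

\begin{corollary}
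Fix a graph satisfying Assumption~\ref{a:graph} and a nonincreasing $\kappa:[0,\infty)\to(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\kappa(r)=O(1/r)$ as $r\to\infty$.
\item[(b)] For every $\Lambda$ and every problem in $\mathcal C(\Lambda,\kappa)$, some standard tuning makes \eqref{eq:sp} globally exponentially stable.
\item[(c)] For all $\Lambda$ and $\varepsilon>0$ there are an integer $t$ and a polynomial $B(\cdot,\cdot)$ such that, for all $d$ and $R\ge2$, some $t$-round $B(d,\log R)$-bit protocol reaches accuracy $\varepsilon R$ on all $d$-dimensional problems in $\mathcal C(\Lambda,\kappa)$ whenever $\|s_0-s^*\|\le R$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (a) means $\Gamma<\infty$, so Theorems~\ref{thm:pos}(i) and \ref{thm:neg} show that (a) and (b) are equivalent.

Assume (a). By Theorem~\ref{thm:pos}(ii), a fixed number of FS-NDE steps gives accuracy $\varepsilon R/2$. The iterates stay within $O(R)$ of the equilibrium, where the update has Lipschitz constant $O(R)$. Hence transmitting each coordinate of $x_i-s_0$ with $O(\log(dR))$ bits changes the result by less than $\varepsilon R/2$. This proves (c).

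If (a) fails, apply Theorem~\ref{thm:lower} with $\theta=1/2$ and $B=\lceil2^R\rceil$, along radii with $Q\to\infty$. Since $Q\le R$, we have $d=O(R^5)$, so $B$ eventually exceeds any polynomial in $d$ and $\log R$. The number of rounds is unbounded, and (c) fails.
\end{proof}

\subsection{The Exponent for Lipschitz Jacobians}

For $\kappa\equiv1$, Theorem~\ref{thm:lower} gives $cDR^\theta$ rounds. A standard analysis of gradient projection, in the manner of \citet{rosen}, shows that the exponent cannot exceed one.

\begin{proposition}
Fix $\Lambda$ and $\varepsilon\in(0,1)$. On $\mathcal C(\Lambda,1)$, from $\|s_0-s^*\|\le R$ with $R\ge2$, accuracy $\varepsilon R$ can be reached in $O(DR)$ rounds with messages of $O(d^2\log(NdR))$ bits.
\end{proposition}

\begin{proof}
In $O(D)$ rounds a leader broadcasts $s$ and collects $\nabla F(s)$, $h(s)$ and the Jacobian $J$ of $h$ at $s$. Put $g=\Pi_{\ker J}\nabla F(s)$. The leader stops if $\|g\|\le\varepsilon R/(2\Lambda)$. Otherwise it sets $s^+=s-J^\dagger h(s)-\eta g/\|g\|$, with a small constant $\eta$.

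Suppose $\|h(s)\|\le2\Lambda\eta^2$ and $F(s)\le F(s_0)$. As in \eqref{eq:proj}, some $\bar s\in\Omega$ is within $2\Lambda^2\eta^2$ of $s$. Quadratic growth then gives $\|s-s^*\|\le CR$ and $\|\nabla F(s)\|\le CR$. The step has length at most $3\eta/2$, so
\[
\|h(s^+)\|\le\tfrac98\Lambda\eta^2,\qquad F(s^+)\le F(s)-\eta\|g\|+CR\eta^2\le F(s)-\frac{\eta\varepsilon R}{4\Lambda}.
\]
Both conditions are preserved. Since $|F-F(s^*)|\le CR^2$ at all iterates, the method stops after $O(R)$ steps. At that point $\|\Pi_{T_{\bar s}\Omega}\nabla F(\bar s)\|\le\|g\|+CR\eta^2$, so Assumption~\ref{a:pl} gives $\|s-s^*\|\le3\varepsilon R/4$. These inequalities tolerate sufficiently small constant errors in the collected data and in the step, so $O(\log(NdR))$ bits per entry suffice.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Under Assumptions~\ref{a:graph}--\ref{a:curv}, the global exponential rate of the ideal FL dynamics has a distributed counterpart on the whole class exactly when $\kappa(r)=O(1/r)$. The SP realization of \citet{ren} attains this threshold, and no protocol with messages of polynomial length passes it uniformly in the dimension.

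Three limits of the results should be noted. Theorem~\ref{thm:neg} excludes a global exponential estimate, but does not decide asymptotic convergence. In Theorem~\ref{thm:lower} the dimension grows with $Q$, so nothing is claimed for a fixed dimension. Finally, $\Lambda$ grows as $\theta\to1$, and we have not determined the exact number of rounds for a fixed $\Lambda$.

\appendix

\section{Proof of Theorem~\ref{thm:pos}}

Put $K=1/\tau\ge1$. Write $z_c=L_0^\top\zeta$ and use the equivalent coordinates $z=\col(\zeta,z_h)$. With $\lambda=z+K\psi(x)$, the system is
\[
\dot x=-g,\qquad g:=\nabla f+A^\top\lambda,\qquad\dot z=kK\psi=k(\lambda-z).
\]
The optimal multiplier satisfies $\nabla f(x^*)+A(x^*)^\top z^*=0$, so $\|z^*\|\le C$. Define
\[
e=\|x-x^*\|,\quad\tilde z=z-z^*,\quad\tilde\lambda=\lambda-z^*,\quad S^2=e^2+\|\tilde\lambda\|^2+\|\tilde z\|^2 .
\]
Let $\mathcal L(x)=f(x)-f(x^*)+\ip{z^*}{\psi(x)}$. Its Hessian is bounded, and its value and gradient vanish at $x^*$. Comparing $x$ with the point $\bar x$ of \eqref{eq:proj} and using quadratic growth gives
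\begin{equation}\label{eq:L}
ce^2-C\|\psi\|^2\le\mathcal L\le Ce^2,\qquad\|\nabla\mathcal L\|\le Ce .
\end{equation}
Since $g=\nabla\mathcal L+A^\top\tilde\lambda$, we have $\|\tilde\lambda\|\le C(\|g\|+e)$. Lemma~\ref{lem:eb} therefore gives $\gamma>0$, independent of $k$ and $K$, with
\[
\|g\|^2\ge\gamma(e^2+\|\tilde\lambda\|^2)-\|\psi\|^2 .
\]

\emph{Part (i).} As is usual, we take the augmented Lagrangian plus a dual error term:
\[
V=\mathcal L+\ip{\tilde z}\psi+\frac K2\|\psi\|^2+\frac\gamma{2k}\|\tilde z\|^2 .
\]
We have $\|\psi\|^2=\|\tilde\lambda-\tilde z\|^2/K^2\le2S^2/K^2$. For large $K$, \eqref{eq:L} and Young's inequality give $c(e^2+\|\tilde z\|^2)\le V\le CS^2$. Moreover, for large $K$,
\begin{equation}\label{eq:Vdot}
\dot V=-\|g\|^2+kK\|\psi\|^2+\gamma\ip{\tilde z}{\tilde\lambda-\tilde z}
\le-\frac\gamma2S^2+(1+kK)\|\psi\|^2\le-\frac\gamma4S^2 .
\end{equation}
Since $S\le CK(e+\|\tilde z\|)$, this proves (i).

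\emph{Part (ii).} The Hessian of $V$ contains the term $\ip{\tilde\lambda}{\mathrm D^2\psi}$, which is not globally bounded. We first find an invariant set on which it is bounded. Put $\omega=1+e$, and let $\|A\nabla\mathcal L\|\le C_0\omega$. Fix a constant $M\ge\max\{\|z^*\|,2C_0/\sigma^2\}$ and define
\[
\mathcal S=\{(x,z):\|\tilde\lambda\|\le M\omega,\ \|\tilde z\|\le2M\omega\}.
\]
The initial state is in $\mathcal S$, because there $\tilde\lambda=\tilde z=-z^*$. On $\mathcal S$ we have $\|g\|\le b\omega$ with $b$ independent of $k$ and $K$. One Euler step thus gives $\omega^+\ge(1-Tb)\omega$. Take $k=2b$, then $K$ large, then $T$ small.

On $\mathcal S$, \eqref{eq:proj} gives $\|x-\bar x\|\le3M\omega/(\sigma K)$. Consequently every $x'\in[x,x^+]$ satisfies $1+\|x_i'-s^*\|\ge\omega/(2\sqrt N)$ for all $i$, and so $\|\mathrm D^2\psi(x')\|\le C/\omega$. Taylor's formula yields
\begin{align*}
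\tilde z^+&=(1-Tk)\tilde z+Tk\tilde\lambda,\\
\tilde\lambda^+&=(I-TKAA^\top)\tilde\lambda-TKA\nabla\mathcal L+Tk(\tilde\lambda-\tilde z)+K\Delta,\qquad\|\Delta\|\le CT^2\omega .
\end{align*}
It follows that $\|\tilde z^+\|\le2M\omega(1-Tb)\le2M\omega^+$ and
\[
\|\tilde\lambda^+\|\le M\omega\big(1-\tfrac12TK\sigma^2+3Tk\big)+CKT^2\omega\le M\omega(1-Tb)\le M\omega^+ .
\]
So $\mathcal S$ is invariant. Along each step $\|\tilde\lambda\|\le CK\omega$, and hence $\|\nabla^2V\|\le CK$. The vector field has norm at most $CS$. By \eqref{eq:Vdot},
\[
V^+\le V-\tfrac\gamma4TS^2+CKT^2S^2\le(1-cT)V .
\]
Initially $S\le C(1+\|s_0-s^*\|)$, which proves (ii). \qed

\section{Proof of Theorem~\ref{thm:neg}}

The bumps in \eqref{eq:planar} have disjoint supports, and the $j$th support lies in the ball $\|s\|\le R_j$. On it, $\|\nabla^2h_1\|\le C/\ell_j\le C\kappa(\|s\|)$. Everywhere, $\partial_yh_1\ge1/2$ and $\|\nabla h_1\|\le C$. Since $h_1(p,0)=0$, we have $\Omega=\{y=0\}$. The assumptions thus hold with $s^*=0$, and $z^*=0$.

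Let $s^j=(R_j/2,2\ell_j)$ and $m_j=R_j/2+2\ell_j$. Then $\nabla h_1(s^j)=(1,1)$ and $\nabla F(s^j)=m_j(1,1)$. The matrix $\ell_j\nabla^2h_1(s^j)=\operatorname{diag}(b_1''(0),b_1(0)b_2''(2))$ is negative definite. So there are $c>0$ and $\delta\in(0,1)$, independent of $j$, such that
\begin{equation}\label{eq:trap}
\ip{s-s^j}{\nabla h_1(s)-\nabla h_1(s^j)}\le-\frac c{\ell_j}\|s-s^j\|^2\qquad\text{for }\|s-s^j\|\le\delta\ell_j .
\end{equation}
Define $z^j$ by $z^j_h=-m_j$, $z^j_{c,1}=m_j(1,1)-\nabla f_1(s^j)$, and $z^j_{c,i}=-\nabla f_i(s^j)$ for $i\ne1$. The blocks of $z^j_c$ sum to zero, so $z_c^j\in\operatorname{Im}L$. Start at $x(0)=\mathbf 1\otimes s^j$ with any admissible $z(0)=z^j+O(\ell_j)$. From here on, constants may depend on the graph, the gains and $G$, but not on $j$.

Let $E(t)$ be the distance of the state from $(\mathbf 1\otimes s^j,z^j)$. Since $h_1(s^j)=O(\ell_j)$, equation \eqref{eq:sp} gives
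\[
\dot x_1=m_j\big(\nabla h_1(x_1)-\nabla h_1(s^j)\big)+O(\ell_j+E),
\]
and all other components of the velocity are $O(\ell_j+E)$.

Fix $t_0>0$. As long as $\|x_1-s^j\|\le\delta\ell_j$, the term containing $m_j$ does not increase $E$, by \eqref{eq:trap}. Gronwall's inequality then gives $E\le C(t_0)\ell_j$ for $t\le t_0$. At a first time $t\le t_0$ with $\|x_1-s^j\|=\delta\ell_j$, we would have
\[
\frac12\frac{d}{dt}\|x_1-s^j\|^2\le-c\delta^2m_j\ell_j+C'(t_0)\ell_j^2 .
\]
This is negative for large $j$, because $m_j/\ell_j\to\infty$. So there is no such time, and $\|x(t_0)-x^*\|\ge R_j/4$. The initial error is at most $CR_j$, with $C$ independent of $t_0$. Since $t_0$ is arbitrary, \eqref{eq:ges} is impossible.

For Remark~\ref{rem:tube}, take $\ell_j=1$. The input $z^j$ cancels $\nabla f$ at $x(0)$, and the Jacobian and the residual at $x(0)$ do not depend on $j$. Hence the ideal FL input, and with it $z^{\rm q}_{\rm d}(x(0))$, differs from $z^j$ by a vector independent of $j$. This initialization is covered above. \qed

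\section{Proof of Lemma~\ref{lem:chain}}

\emph{Step 1: a gate.} Fix $a\ge1$. Let $\beta(p)$ and $\alpha(t)$ be smooth even functions with values in $[0,1]$, monotone on each half-line. Require $\beta=1$ for $|p|\le a$ and $\beta=0$ for $|p|\ge a+1$. Require $\alpha=0$ for $|t|\le1$ and $\alpha=1$ for $|t|\ge2$. Then $|\beta'|$ and $|\alpha'|$ are smooth. Choose a smooth even function $\lambda>0$ with $\lambda=1$ for $|t|\ge a+6$ and $\int_0^{a+6}\alpha\lambda=1$. Let $U$ and $V$ be the odd functions with
\[
U'=\beta(1+4|\beta'|),\qquad V'=\alpha\big(\lambda+2(a+5)|\alpha'|\big).
\]
Then $|U|\le a+3$, and $V(t)=t$ for $|t|\ge a+6$. Define
\[
I(p,t)=U(p)+(1-\beta(p)^2)t,\qquad\Psi(p,t)=(1-\alpha(t)^2)I(p,t)+V(t).
\]
The first and second derivatives of $\Psi$ are bounded, and
\begin{align*}
\Psi_p&=(1-\alpha^2)\,\beta\,\big[1+4|\beta'|-2\beta't\big],\\
\Psi_t&=(1-\alpha^2)(1-\beta^2)+\alpha\big[\lambda+2(a+5)|\alpha'|-2\alpha'I\big].
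\end{align*}
The first bracket matters only for $|t|\le2$, where it lies between two positive constants. The second lies between two positive constants everywhere, because $|I|\le a+5$ for $|t|\le2$. Consequently, for all large $H$:
\begin{enumerate}
\item[(G1)] $\Psi=p$ and $\nabla\Psi=(1,0)$ when $|p|\le a$ and $|t|\le1$.
\item[(G2)] $\Psi=t$ for $|t|\ge a+6$. For $|t|\le a+6$ we have $|\Psi|\le a+6$, since $\Psi_t\ge0$, and also $|p\Psi_p|,|t\Psi_t|\le H$.
\item[(G3)] For $|p|\le a$ we have $|\Psi_p|\le1$ and $(1-\Psi_p^2)/H\le\Psi_t^2\le H(1-\Psi_p^2)$. Indeed, there $1-\Psi_p^2$ and $\Psi_t^2$ are both comparable to $\alpha^2$.
\item[(G4)] For $|t|\le1$ the same holds with $\Psi_p$ and $\Psi_t$ exchanged, both quantities being comparable to $\beta^2$.
\item[(G5)] $1/H\le\|\nabla\Psi\|^2\le H$, since $\Psi_p+\Psi_t\ge1-\alpha^2+\alpha\min\lambda$.
\end{enumerate}

\emph{Step 2: composition.} Let $\Phi_1$ be an $(n_1,a\rho,H)$-chain and $\Phi_2$ an $(n_2,\rho,H)$-chain. We claim that
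\[
\Phi(\xi^1,\xi^2)=\rho\,\Psi(p,t),\qquad p=\Phi_1(\xi^1)/\rho,\quad t=\Phi_2(\xi^2)/\rho,
\]
is an $(n_1+n_2,(a+6)\rho,H)$-chain. By (C1) and (C2), $|p|>a$ holds exactly when the last coordinate of $\xi^1$ exceeds $a\rho$ in absolute value. In that case $\Phi_1$ locally equals that coordinate. The same holds for $\Phi_2$ when $|t|>1$.

Property (C1) and the first half of (C2) follow from (G1) and (G2). For the second half, let $|t|\le a+6$. The term $\Psi_p\ip{\xi^1}{\nabla\Phi_1}$ is at most $Ha\rho$ in absolute value, by (G3) if $|p|\le a$ and by (G2) otherwise. Likewise $|\Psi_t\ip{\xi^2}{\nabla\Phi_2}|\le H\rho$. The sum is at most $H(a+6)\rho$.

For (C3), write $\|\nabla\Phi\|^2=\Psi_p^2\|\nabla\Phi_1\|^2+\Psi_t^2\|\nabla\Phi_2\|^2$. If $|p|\le a$ and $|t|\le1$, use (G1). If $|p|>a$ and $|t|>1$, use (G5). If $|p|\le a$ and $|t|>1$, then $\|\nabla\Phi_2\|=1$, and (G3) shows that $\|\nabla\Phi\|^2$ is a convex combination of two numbers in $[1/H,H]$. The last case follows from (G4). In particular, $H$ does not deteriorate under composition.

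Property (C4) is inherited, except for the first coordinate $\xi^2_1$ of the second block. Suppose that this coordinate and its predecessor are at most $4$ in absolute value. Then $|p|\le a$. If $|t|\le1$, then $\Psi_t=0$. Otherwise $\Phi_2$ locally equals its last coordinate, which exceeds $4$ in absolute value and so is not $\xi^2_1$. In both cases the derivative vanishes.

Finally, $\nabla^2\Phi$ is $\operatorname{blkdiag}(\Psi_p\nabla^2\Phi_1,\Psi_t\nabla^2\Phi_2)$ plus a term of norm at most $H\|\nabla^2\Psi\|/\rho$. We have $|\Psi_p|\le1$ wherever $\nabla^2\Phi_1\ne0$, and similarly for $\Phi_2$. Hence
\begin{equation}\label{eq:hess}
\|\nabla^2\Phi\|\le\max\{\|\nabla^2\Phi_1\|,\|\nabla^2\Phi_2\|\}+H\|\nabla^2\Psi\|/\rho .
\end{equation}

\emph{Step 3: recursion.} Choose an integer $m\ge2$ with $m\ge(6m)^\theta$. Choose $H$ valid for the gates with $a=1,7,\dots,6m-11$. Applied in turn, these gates combine $m$ copies of an $(n,\rho,H)$-chain into an $(mn,(6m-5)\rho,H)$-chain. The identity on $\R$ is a $(1,4,H)$-chain. We thus obtain chains with $n=m^k$ and $\rho=4(6m-5)^k$ for every $k\ge0$. The increments in \eqref{eq:hess} form a geometric series, so the Hessians are bounded uniformly in $k$. Take the largest $k$ with $\rho\le Q$, and enlarge $H$ if necessary. \qed

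\section{Proof of Lemma~\ref{lem:path}}

Let $Z_t=(j_1,\dots,j_{t+1},X_{\nu_1},\dots,X_{\nu_t})$. We couple the transcript with a simulated one whose first $t$ messages depend only on $Z_t$ and fresh randomness.

Suppose Alice sends message $t$, and put $V_t=(j_1,\dots,j_t,X_{\nu_1},\dots,X_{\nu_t})$. Then $Z_t$ determines $V_t$, and $V_t$ determines $Z_{t-1}$. When Bob speaks, replace $X$ by $Y$ in $V_t$ and below. The same facts hold, and $Y$ is also uniform and independent of the path.

The inputs that produce a prefix $\pi$ of $t-1$ messages form a rectangle $\mathcal A_\pi\times\mathcal B_\pi$. Alice's next message $m$ partitions $\mathcal A_\pi$ into sets $\mathcal A_{\pi m}$. Put
\[
a_m=\Pr(X\in\mathcal A_{\pi m}\mid V_n),\quad\bar a_m=\Pr(X\in\mathcal A_{\pi m}\mid V_t),\quad a=\sum_ma_m,\quad\bar a=\sum_m\bar a_m .
\]
Given $Z_n$, the two tables are independent, and each is uniform subject to its entries on the path. So, given $Z_n$ and $\pi$, the true message has law $a_m/a$. The simulation draws from $\bar a_m/\bar a$, or arbitrarily if $\bar a=0$. When both laws are defined, their total variation distance is at most $\sum_m|a_m-\bar a_m|/\bar a$. As long as the two transcripts agree, couple their next messages maximally given $Z_n$.

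Call $(\pi,V_t)$ \emph{bad} if $\bar a<2^{-S}/M$. Given $V_t$, the true prefix equals $\pi$ with probability at most $\bar a$. There are at most $2^S$ prefixes, so the true prefix is bad with probability at most $1/M$.

Now fix a pair $(\pi,V_t)$ that is not bad. The simulated prefix depends only on $Z_{t-1}$ and fresh randomness. Hence, given that prefix and $V_t$, the cells $\nu_{t+1},\dots,\nu_n$ and Alice's entries there are still uniform. Conditioning $X$ further on $X\in\mathcal A_{\pi m}$ lowers its entropy by $\ln(1/\bar a_m)$. The $M$ simultaneous cyclic shifts of $(j_{t+1},\dots,j_n)$ select disjoint sets of cells. By subadditivity of entropy, the entries on a uniformly chosen set $\{\nu_{t+1},\dots,\nu_n\}$ therefore have average relative entropy at most $\ln(1/\bar a_m)/M$ with respect to the uniform law. Their density with respect to that law is $a_m/\bar a_m$. Pinsker's inequality gives
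\[
\mathbb E|a_m-\bar a_m|\le\bar a_m\sqrt{2\ln(1/\bar a_m)/M}.
\]
A message has entropy at most $S\ln2$, so Jensen's inequality yields
\[
\mathbb E\sum_m\frac{|a_m-\bar a_m|}{\bar a}\le\sqrt{\frac{2(\ln(1/\bar a)+S\ln2)}M}\le\sqrt{\frac{3S+2\ln M}M}.
\]
The transcripts thus first differ at message $t$ with probability at most $1/M+\sqrt{(3S+2\ln M)/M}$. The complete simulated transcript depends only on $Z_{n-2}$ and fresh randomness. It is independent of $j_n$, and so predicts $j_n$ with probability at most $1/M$. Summing over $t\le n-2$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:code}}

\emph{The vectors.} A \emph{key} is a pair $k=(\nu,g)$ of a cell and an element $g\in\mathbb G$. Assign to every cell and every key an independent normalized random sign vector in $\R^q$. By Hoeffding's inequality, for some $q\le CW^4\log(nM)$ there is an outcome in which all pairwise inner products are at most $1/(300W^2)$ in absolute value. This gives (a). By Gershgorin's theorem,
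\begin{equation}\label{eq:rip}
\text{any at most $150W^2$ of these vectors have Gram eigenvalues in }[1/2,3/2].
\end{equation}
In particular, a vector of norm at most $8W$ has inner product of absolute value at least $1$ with at most $96W^2$ of them.

Let $\varsigma$ be a smooth odd function with $\varsigma=0$ on $[-1,1]$, $\varsigma(t)=t$ for $|t|\ge2$, and $|\varsigma(t)|\le|t|$. Consider the map $x\mapsto(\varsigma(\ip xe))_e$, where $e$ ranges over any subfamily of the vectors. At a point with $\|x\|\le8W$, at most $96W^2$ components have a nonzero value or derivative. By \eqref{eq:rip}, the first two derivatives of this map are bounded there by an absolute constant.

\emph{Alice's map.} Put
\[
a_X(u)=\sum_\nu\varsigma(\ip{P(u)}{e_\nu})\,e_{(\nu,X_\nu)} .
\]
By \eqref{eq:rip}, its first two derivatives are bounded. The squares of the inner products $\ip{P(u)}{e_\nu}$ that exceed $1$ in absolute value sum to at most $6W^2$. Hence $\|a_X\|\le3W$, and the absolute values of the coefficients sum to at most $6W^2$. It follows that, for every key $k$,
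\begin{equation}\label{eq:cross}
\ip{a_X(u)}{e_k}\text{ differs from the coefficient of $e_k$ in $a_X(u)$ by at most }1/2 .
\end{equation}

\emph{Bob's map.} Let $\mathcal K_i$ be the set of keys $k=(\nu,g)$ such that $\nu$ is in layer $i$ and $g-Y_\nu=(0,j')$ for some $j'$. For such a key put $v_k=e_\nu$ and, if $i<n$, $v_k^+=e_{(i+1,j')}$. Let $\chi_1:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,0.6]$ and to $1$ on $[0.8,1]$. Let $\operatorname{clip}$ be a smooth, compactly supported function equal to the identity on $[-7,7]$. For $k\in\mathcal K_i$ define
\[
b_k=\varsigma(\ip{4P(y/4)}{e_k}),\qquad N_i=\Big(1+\sum_{k'\in\mathcal K_i}b_{k'}^2\Big)^{1/2},\qquad\omega_k=\chi_1(b_k^2/N_i^2).
\]
The components of $\hat\xi_Y(u,y)$ are $\hat\xi_1=\ip{P(u)}{e_{(1,0)}}$ and, for $i\ge2$, the result of the three steps
\begin{align*}
p_i&=\sum_{k\in\mathcal K_i}\omega_kb_k,\\
p_i'&=p_i+\sum_{k\in\mathcal K_i}\omega_k\operatorname{clip}\big(\ip{P(u)}{v_k}-p_i\big),\\
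\hat\xi_i&=p_i'+\sum_{k\in\mathcal K_{i-1}}\omega_k\operatorname{clip}\big(\ip{P(u)}{v_k^+}-p_i'\big).
\end{align*}

Near any point, at most one $\omega_k$ in each layer is not identically zero. In particular $|\hat\xi_i|\le CW$. As a function of the block $(b_k)_{k\in\mathcal K_i}$, the weight $\omega_k$ has first derivative $O(1/N_i)$ and second derivative $O(1/N_i^2)$. Since $|b_k|\le N_i$, both $\omega_k$ and $\omega_kb_k$ have bounded first and second derivatives.

Locally, then, $\hat\xi_i$ is a function, with bounded first and second derivatives, of blocks $i-1$ and $i$ and of at most two numbers $\ip{P(u)}{e_\nu}$ with $\nu$ in layer $i$. Each of these arguments enters at most two components. Hence the whole vector $\hat\xi_Y$ has first and second derivatives in these arguments bounded independently of $n$. At most $2n$ cell vectors occur, so \eqref{eq:rip} and the chain rule give (b).

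\emph{Decoding.} Let $(X,Y)$ be clean, $y=a_X(u)$ and $\xi=E^\top P(u)$. Then $4P(y/4)=y$. The only key of the form $(\nu,X_\nu)$ in $\mathcal K_i$ is $k_i=(\nu_i,X_{\nu_i})$. By \eqref{eq:cross}, $b_k=\omega_k=0$ for all other $k\in\mathcal K_i$. Moreover $v_{k_i}=v^+_{k_{i-1}}=e_{\nu_i}$.

If $|\xi_i|\ge3$, then $|b_{k_i}-\xi_i|\le1/2$ and $\omega_{k_i}=1$. If $|\xi_i|<3$, then $|p_i|\le3.5$. In both cases $|p_i-\xi_i|\le7$, so both clips act as the identity. Thus $\hat\xi_i$ lies between $p_i$ and $\xi_i$, and $\hat\xi_i=\xi_i$ if $|\xi_i|\ge3$ or $|\xi_{i-1}|\ge3$. Also $\hat\xi_1=\xi_1$.

Consequently, if $\hat\xi_i\ne\xi_i$, then $i\ge2$, and coordinates $i-1$ and $i$ stay in $[-3.5,3.5]$ along the segment from $\xi$ to $\hat\xi$. By (C4), $\Phi$ is constant on that segment. This proves (c). \qed

\section{Proof of Theorem~\ref{thm:lower}}

Constants in this proof depend only on $\theta$. Take the chain $\Phi$ of Lemma~\ref{lem:chain}, with $Q$ large enough that $n\ge8$. Let $\gamma\ge1$ be a constant chosen in Step~1, and put $W=8\sqrt H\gamma\rho$. Let $M$ be the least power of two above $(10nNB)^{10}$, and apply Lemma~\ref{lem:code}. Then $q\le CQ^4\log(NBQ)$.

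\emph{Step 1: the objective on the feasible set.} Let $\vartheta$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[4,\infty)$. Define
\[
\Theta(u)=\sum_{j\in\Z_M}\vartheta\Big(\frac{\|u-4\rho e_{(n,j)}\|^2}{\rho^2}\Big)\ip u{e_{(n,j)}}\,e_{(n,j)} .
\]
This map does not depend on the tables. Its terms are supported in disjoint balls of radius $2\rho$. Hence $\|\Theta\|\le6\rho$, and its first two derivatives are bounded by an absolute constant.

Fix a clean pair. Put $v=e_{\nu_n}$, $u^*=4\rho v$, $\varphi(u)=\Phi(E^\top P(u))$ and
\[
\hat F(u)=g(u)+\frac{\gamma^2}2(\varphi(u)-4\rho)^2,\qquad g(u)=\frac12\|u-\Theta(u)\|^2 .
\]
We have $\Theta(u^*)=u^*$ and $\varphi(u^*)=4\rho$. With $\delta=\|u-u^*\|$, it follows that $\|\nabla g(u)\|\le C_1\delta$ for an absolute constant $C_1$. We claim that, for large $\gamma$,
\begin{equation}\label{eq:slope}
\|\nabla\hat F(u)\|\ge\delta/2\qquad\text{for all }u .
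\end{equation}

\emph{Case 1: $\|u\|\ge W$.} Here $\Theta=0$. By concavity of $\varpi$, the derivative of $P$ at $u$ in the direction $u$ is $\lambda P(u)$ for some $\lambda\in[0,1]$. With $\xi=E^\top P(u)$,
\[
\ip u{\nabla\hat F}=\|u\|^2+\gamma^2\lambda\,(\Phi(\xi)-4\rho)\ip\xi{\nabla\Phi(\xi)} .
\]
If $|\xi_n|\le\rho$, the product of the last two factors is at least $-5H\rho^2$ by (C2). Otherwise it equals $(\xi_n-4\rho)\xi_n\ge-4\rho^2$. By the choice of $W$, we get $\|\nabla\hat F\|\ge\frac34\|u\|\ge\delta/2$.

\emph{Case 2: $\|u\|<W$ and $|\varphi-4\rho|\ge\rho$.} By (C3) and \eqref{eq:rip}, $\|\nabla\varphi\|\ge(2H)^{-1/2}$. So $\|\nabla\hat F\|\ge\gamma^2\rho(2H)^{-1/2}-C_1\delta$. Since $\delta\le2W=16\sqrt H\gamma\rho$, this is at least $\delta$ for large $\gamma$.

\emph{Case 3: $\|u\|<W$ and $|\varphi-4\rho|<\rho$.} By (C1) and (C2), $\varphi=\ip\cdot v$ near $u$, and $t:=\ip uv>3\rho$. On the balls that support the terms of $\Theta$ with $j\ne j_n$, we have $\ip\cdot v<3\rho$. So only the term $j_n$ can contribute. Writing $u=tv+u^\perp$, we obtain
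\[
g=\tfrac12\|u^\perp\|^2+\tfrac12\big(1-\vartheta(\delta^2/\rho^2)\big)^2t^2 .
\]
Since $\vartheta'\le0$, the component of $\nabla\hat F$ orthogonal to $v$ is $u^\perp$ times a number at least $1$. This proves \eqref{eq:slope} if $\|u^\perp\|\ge\delta/2$. Otherwise $|t-4\rho|\ge\delta/2$, and $\|\nabla\hat F\|\ge(\gamma^2/2-C_1)\delta\ge\delta$ for large $\gamma$.

This proves the claim. We now fix $\gamma$, so that $W\le C\rho$.

\emph{Step 2: the constraints.} Let $s=(u,y,w)\in\R^q\times\R^q\times\R^{q+1}$ and $f_i(s)=\|w\|^2/(2N)$. Let $\chi(s)=\chi_0(\|s\|/(b\rho))$, where $\chi_0$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The constant $b$ will be large, and the constants $C$ in this step do not depend on it. Two agents at distance $D$, called Alice and Bob, hold
\begin{align*}
h_{\rm A}(s)&=y-\chi(s)\,a_X(u),\\
h_{\rm B}(s)&=w-\col\Big(u-\chi(s)\Theta(u),\ \gamma\big(\chi(s)\Phi(\hat\xi_Y(u,y))-4\rho\big)\Big).
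\end{align*}
The first map depends only on $X$, and the second only on $Y$.

The three maps multiplied by $\chi$ are bounded by $C\rho$, and their first two derivatives are bounded by $C$. So the first two derivatives of $h_{\rm A}$ and $h_{\rm B}$ are bounded by $C$, and the Jacobian terms containing $\nabla\chi$ have norm at most $C/b$. Evaluate the two Jacobians at arbitrary, possibly different, points and stack them. Up to an error $C/b$, the $(y,w)$-columns form a block triangular matrix with identity diagonal blocks and a bounded off-diagonal block. For large $b$, this square matrix has an inverse of norm at most $C$. This proves the rank condition in Assumption~\ref{a:reg}.

For fixed $u$, a value of $\chi$ in $[0,1]$ determines $(y,w)$ through the constraints, with derivative at most $C\rho$. Substituting into $\chi(s)$ gives a self-map of $[0,1]$ with Lipschitz constant $C/b<1$. Hence $\Omega$ is the graph of a map $u\mapsto(y(u),w(u))$. By the implicit function theorem, this map is smooth and $C$-Lipschitz.

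On $\Omega$ we have $\|s\|\le2\|u\|+C\rho$. For large $b$ and $\|u\|<b\rho/4$, it follows that $\chi=1$, and Lemma~\ref{lem:code}(c) gives $\frac12\|w(u)\|^2=\hat F(u)$. For $\|u\|\ge b\rho/4$ we have $\Theta=0$ and $\|w\|^2=\|u\|^2+w_{q+1}^2$ with $|w_{q+1}|\le C\rho$. There the gradient of $\frac12\|w(u)\|^2$ has norm at least $\|u\|-C\rho\ge\delta/2$. Thus \eqref{eq:slope} holds for $\frac12\|w(u)\|^2$ on all of $\R^q$.

Let $s^*$ be the point of $\Omega$ above $u^*$. Then $w(u^*)=0$, so $\nabla f_i(s^*)=0$. The gradient just estimated has norm at most $C\|w(u)\|$, and the graph is $C$-Lipschitz. Therefore, on $\Omega$,
\[
c\delta\le\|w\|\le C\delta,\qquad\|s-s^*\|\le C\delta,\qquad\|\Pi_{T_s\Omega}\nabla F(s)\|\ge c\delta .
\]
This proves Assumption~\ref{a:pl}. The point $s_0$ with $u=y=0$ and $w=\col(0,-4\gamma\rho)$ is feasible for every clean pair.

\emph{Step 3: scaling.} Fix $b$. Both $s_0$ and the support of $\chi$ lie within distance $3b\rho$ of $s^*$, and the constraints are affine outside that support. Put $\mu=R/(3b\rho)$, and replace each constraint $h(s)$ by $\mu h(s/\mu)$ and the points $s_0,s^*$ by $\mu s_0,\mu s^*$. Since $F$ is a quadratic form, Assumptions~\ref{a:pl} and \ref{a:reg} keep their constants, and now $\|s_0-s^*\|\le R$. The second derivative of the constraints vanishes at distances greater than $R$ from $s^*$. Elsewhere it is at most
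\[
C/\mu\le CQ/R=C\kappa(R)\le C\kappa(\|s-s^*\|).
\]
So the clean pairs define a finite family in $\mathcal C(\Lambda,\kappa)$ that satisfies (i) and (ii). Set $\varepsilon=1/(2b)$. The possible $u$-components $4\mu\rho e_{(n,j)}$ of the optimizer are more than $4\mu\rho>2\varepsilon R$ apart. An output within $\varepsilon R$ of $s^*$ therefore determines $j_n$.

\emph{Step 4: reduction to two parties.} Suppose that a protocol reaches accuracy $\varepsilon R$ on the family in $t\le D(n-4)/2$ rounds. Extend the agents' rules arbitrarily to all tables and histories. Fixing the shared randomness, we obtain a deterministic protocol after which Bob identifies $j_n$ with probability at least $2/3-n/M$ over $(X,Y)$.

Divide the rounds into blocks of length $D$. The data of all other agents are fixed. Their states at the start of a block are therefore determined by the messages that Alice and Bob sent earlier. Nothing that Bob sends within a block can influence what Alice sends within that block, and conversely. So the two can simulate a block with one message each, listing everything that they send in it. Bob appends his guess of $j_n$ to his last message.

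This uses $2\lceil t/D\rceil\le n-2$ messages and $S\le nN^2B+\log_2M$ bits. By the choice of $M$, Lemma~\ref{lem:path} bounds the success probability by $1/10$, which is a contradiction. Hence $t>D(n-4)/2\ge cDQ^\theta$. \qed

\end{document}
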